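# Near-Optimal Power by Marginal Model-Fitting for Independent Effects in Arbitrarily Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global testing under the Gaussian mean model with known correlation, and under linear regression with known error variance. Under the alternative, the effects are independent and have known, finitely supported distributions. The most powerful test then uses a likelihood ratio that sums over exponentially many joint models. We prove that, for every level $\alpha$ and tolerance $\eta$, a randomized test built from a bounded number of quadratic statistics and rounds of marginal model-fitting has level $\alpha$ and power within $\eta$ of the Neyman–Pearson power. No condition is placed on the correlation structure, or on the sparsity, sizes or signs of the effects. The cost is a fixed polynomial times a very large constant depending only on $\alpha$ and $\eta$. The main tool is a dimension-free power theorem for the sum of the marginal Bayes factors. For symmetric effects, we also show that the mean absolute deviation of this sum, capped at one, gives the total variation distance between the hypotheses up to absolute constants.

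## 1. Introduction

A global test for correlated covariates can start from the joint model-fitting, the marginal model-fitting, or de-correlated statistics. Zhang and Wu (2018) compared these inputs for the generalized goodness-of-fit (gGOF) tests. They identified the marginal fitting with the innovated transformation (IT) of Hall and Jin (2010), and showed that it has the largest signal-to-noise ratio of the three at an isolated signal. Their bivariate analysis also showed that correlated effects can cancel in the marginal statistics, in which case the joint fitting may do better.

These comparisons raise a basic question. When the distribution of the effects is specified, the best test is known from the Neyman–Pearson lemma, but it involves all joint models at once. How much of its power can be obtained at the cost of marginal fitting?

Most optimality theory concerns the detection boundary, which separates full power from no power. Ingster (1997) and Donoho and Jin (2004) treated independent data. The theory was extended to polynomially decaying correlation (Hall and Jin, 2010) and to weakly correlated designs (Arias-Castro et al., 2011), and minimax rates are known under equal correlation (Kotekal and Gao, 2021). Recent tests valid under arbitrary correlation include those of Jin et al. (2026) and Ghosh et al. (2026). The value of the optimal power on the boundary has been studied for independent coordinates, where the likelihood ratio factorizes (Ingster, 1997; Ditzhaus and Janssen, 2018).

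On the computational side, the provable spike-and-slab samplers of Montanari and Wu (2024) and Kumar et al. (2025) require conditions on the design. The latter work is the closest to ours in method: it corrects a product proposal by rejection sampling, under a restricted isometry condition. In other Gaussian problems, efficient tests are believed to fall short of the optimal power (Ma and Wu, 2015; Moitra and Wein, 2023; Nagda and Wein, 2026).

We show that no such gap exists when the effects are independent with known finitely supported laws, whatever the correlation. There are three contributions.

- First, a bounded number of rounds of marginal fitting, with a bounded number of quadratic statistics, approximates the posterior probability of the alternative to any fixed mean error. This gives a polynomial-time test within any fixed tolerance of the Neyman–Pearson power (Theorems 1 and 2).
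- Secondly, for centered effects whose total covariance has bounded Frobenius norm, the sum of the marginal Bayes factors gives nearly full power as soon as its own null fluctuation is large (Theorem 3). When that fluctuation is bounded, so are the weights that convert marginal fits into the joint likelihood ratio.
- Thirdly, for symmetric effects we determine the total variation distance between the hypotheses up to absolute constants (Theorem 4).

All statements are non-asymptotic and uniform over designs. We know of no earlier guarantee of this kind for arbitrary correlation.

Section 2 gives the models and Section 3 the main results. Section 4 studies marginal Bayes factors and constructs the procedure. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Models of Hypotheses

In the Gaussian mean model $T\sim N(\mu,\Sigma)$ with known positive definite $\Sigma$, put $Y=\Sigma^{-1/2}T$ and let $x_j$ be the normalized $j$th column of $\Sigma^{-1/2}$. Then $x_j'Y$ is the $j$th statistic after the IT.

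In linear regression with known error variance, project out the control covariates and rescale the response. Let $x_j$ be the normalized projection of the $j$th inquiry covariate, and work in the span of these vectors. Then $x_j'Y$ is the $j$th marginal statistic. Optimality below refers to these projected data.

Both settings give $Y=\sum_{j=1}^n\theta_jx_j+\epsilon$ with $\epsilon\sim N(0,I_d)$ and $d\le n$. The correlation matrix $\Gamma=(x_i'x_j)$ is arbitrary. We consider the more general problem

$$
H_0: Y=\epsilon \quad\text{versus}\quad H_1: Y=\epsilon+S,\qquad S=v_1+\dots+v_K. \tag{1}
$$

Throughout, $v_1,\dots,v_K$ are independent of each other and of $\epsilon$, and have known finitely supported laws on $\mathbb R^d$. The total number of their support points is $s$. Two cases are of main interest.

**(a) Independent coefficients.** Take $v_k=\theta_kx_k$. This covers dense effects and spike-and-slab effects, with a different law for each covariate. For a continuous law on a bounded range, rounding every $\theta_k$ to a grid of mesh $\eta/n$ changes the law of $Y$ by at most $\eta$ in total variation.

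**(b) Randomly located signals.** Take $v_k=A_{j_k}x_{j_k}$, with independent uniform locations $j_k$ and given amplitudes $A_j$. This is within $K^2/(2n)$, in total variation, of the model with a uniformly chosen support of size $K$. The difference vanishes in the rare-and-weak setting of Hall and Jin (2010) and Zhang and Wu (2018), where $K=o(\sqrt n)$.

Let $\mathbb P_0,\mathbb P_1$ be the two laws in (1), and put $e_u(y)=\exp(u'y-|u|^2/2)$. The likelihood ratio, and the posterior probability of $H_1$ at equal prior odds, are

$$
\Lambda(y)=\mathbb E\,e_S(y),\qquad \pi(y)=\frac{\Lambda(y)}{1+\Lambda(y)}.
$$

We write $\Pi(\alpha)$ for the largest power of a level-$\alpha$ test.

The *marginal Bayes factor* of a random vector $v$ is $L_v(y)=\mathbb E\,e_v(y)$. Its *marginal posterior* gives probability $\mathbb P(v=u)e_u(y)/L_v(y)$ to $u$. For $v=\theta_jx_j$, both depend on $y$ only through $x_j'y$. A *round of marginal fitting* computes the marginal Bayes factor and makes one marginal posterior draw, separately for each vector in a list. Each vector in our lists carries at most one effect, possibly of unknown index, restricted to a set of values and shifted by a fixed offset.

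For a positive semidefinite (PSD) matrix $B$, let $|z|_B^2=z'Bz$ and let $\|B\|$ be the Frobenius norm. We write $\|f\|_1=\mathbb E_0|f|$. Costs count real arithmetic operations, elementary functions, and uniform or normal draws.

## 3. Optimal Power by Marginal Model-Fitting

**Theorem 1.** *For every $\eta\in(0,1)$ there are a constant $N(\eta)$ and a randomized algorithm with the following properties in every model (1). Given the laws of the $v_k$ and the data, it returns $\hat\pi\in[0,1]$ such that*

$$
\mathbb E_0|\hat\pi-\pi(Y)|+\mathbb E_1|\hat\pi-\pi(Y)|\le\eta .
$$

*It takes at most $N(\eta)s^2d^2$ operations. It uses $Y$ only through at most $N(\eta)$ quadratic forms and $N(\eta)$ rounds of marginal fitting.*

**Theorem 2.** *For all $\alpha,\eta\in(0,1)$ there are a constant $N(\alpha,\eta)$ and a randomized test based on $\hat\pi$ which, in every model (1), has type I error rate at most $\alpha$, has power at least $\Pi(\alpha)-\eta$, and takes at most $N(\alpha,\eta)s^2d^2$ operations.*

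We add three comments. First, the benchmark $\Pi(\alpha)$ covers all tests. It includes every gGOF or summation statistic after any transformation, and the test that enumerates all joint models. Theorem 2 is informative at intermediate power, where a detection boundary does not rank tests. Simulating the test under $H_1$ also estimates $\Pi(\alpha)$ itself.

Secondly, the theorems do not say that the effects can be estimated. When the evidence is very strong, the procedure returns $\hat\pi=1$ without approximating $\Lambda$.

Thirdly, the error in Theorem 1 is averaged over the data because the pointwise problem is NP-hard. Given integers $a_1,\dots,a_K,b$, take $d=1$ and $y=2\sqrt K$. Let $v_k$ be uniform on $\{0,4\sqrt Ka_k\}$, and add the constant effect $y-4\sqrt Kb$. If a subset of the $a_k$ sums to $b$, then $\Lambda(y)\ge2^{-K}e^{2K}>3$. Otherwise $\Lambda(y)\le e^{-6K}<1/3$.

## 4. Marginal Bayes Factors under Dependence

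### 4.1 The Sum of the Marginal Bayes Factors

Suppose first that $S=\sum_k\xi_k$, where the $\xi_k$ are independent and centered. Define

$$
C=\sum_k\operatorname{Cov}(\xi_k),\qquad \ell=\sum_k(L_{\xi_k}-1),\qquad M=\|\ell\|_1. \tag{2}
$$

Averages of single-variant Bayes factors are familiar in genetics (Servin and Stephens, 2007).

If the $\xi_k$ are drawn independently from their marginal posteriors, then

$$
W=\prod_kL_{\xi_k}(y)\,\exp\Big(-\sum_{k<l}\xi_k'\xi_l\Big) \tag{3}
$$

is unbiased for $\Lambda(y)$. The product is at most $e^{\ell(y)}$. At the true effects, the sum in the exponent has second moment at most $\|C\|^2/2$. Hence the weights that matter are bounded in probability when $\|C\|$ and $M$ are bounded. The next theorem shows that when $M$ is large the weights are not needed, because $\ell$ separates the hypotheses.

**Theorem 3.** *For all $R,x,\delta>0$ there is $M_0=M_0(R,x,\delta)$ with the following property. Let $\xi_1,\dots,\xi_K$ be independent, centered, finitely supported and independent of $\epsilon$, and let $m$ be a fixed vector. If $\|C\|\le R$, $|m|_C^2\le R$ and $M\ge M_0$, then*

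$$
\mathbb P\Big(\ell\big(\epsilon+m+\textstyle\sum_k\xi_k\big)\le xM\Big)\le\delta .
$$

Under the null, $\mathbb P_0(\ell>xM)\le1/x$. It matters that $M_0$ does not depend on the dimension, since our bound on the weights is exponential in $M_0$.

### 4.2 Large Effects and Signal Cancellation

A large $\|C\|$ does not imply high power, because large effects can be rare or can cancel. Let $v_1,v_2$ be independent and uniform on $\{\pm Ax_1\}$, with $A\to\infty$. Then $\Lambda(Y)\to1/2$ under $H_0$. The two marginal posteriors choose the same sign with probability tending to one, so the average of any fixed number of weights (3) tends to zero. This is an extreme form of the cancellation found by Zhang and Wu (2018).

We handle large effects with quadratic statistics of the variance-component type (Wu et al., 2011):

$$
Q_B(y)=\frac{y'By-\operatorname{tr}B}{\|B\|},\qquad Q_0=0.
$$

For $B\ne0$, the variable $Q_B(\epsilon+z)$ has mean $a=|z|_B^2/\|B\|$ and variance at most $2+4a$. For $t\ge1$, Chebyshev's inequality therefore gives

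$$
\mathbb P_0(Q_B>t)\le \frac2{t^2},\qquad 
\mathbb P\big(Q_B(\epsilon+z)\le t\big)\le\frac{10}t\quad\text{if }|z|_B^2\ge2t\|B\|. \tag{4}
$$

The following lemmas supply the matrices. A tilde denotes an independent copy.

**Lemma 1.** *For a finitely supported finite measure $\lambda$ on $\mathbb R^d$, one can compute, with $O(d^2)$ operations per atom, a PSD matrix $B$ such that*

$$
\int_{|w|_B<1}ww'\,d\lambda\preceq B,\qquad \|B\|^2\le2\Theta,\quad\text{where }\ \Theta=\int\min(1,|w|_B^2)\,d\lambda .
$$

**Lemma 2.** *Apply Lemma 1 to $\lambda=\sum_k\operatorname{Law}(v_k-\tilde v_k)$. For all $t\ge1$ and $\delta>0$ there is $\Theta_0(t,\delta)\ge1$ such that $\Theta>\Theta_0$ implies $\mathbb P(|S|_B^2<2t\|B\|)\le\delta$.*

When $\Theta$ is bounded, only boundedly many effects are typically large. The next lemma separates the ways in which they can cancel.

**Lemma 3.** *For every integer $G\ge1$ and $\delta\in(0,1)$ there is $N_1=N_1(G,\delta)\ge1$ with the following property. Let $m=m_0+V_1+\dots+V_G$, where $m_0$ is fixed and the $V_i$ are independent and finitely supported, and let $\rho>0$. One can construct at most $N_1$ disjoint product sets of values of $(V_1,\dots,V_G)$, called cells, and at most $N_1$ PSD matrices $B'$ with $\|B'\|\le1$, such that:*

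1. *$\|\operatorname{Cov}(m\mid\omega)\|\le N_1\rho^2$ for every cell $\omega$;*
2. *with probability at least $1-\delta$, either $(V_i)$ lies in a cell or $|m|_{B'}\ge\rho$ for one of the matrices.*

*With $s'$ support points in total, the cost is $O_{G,\delta}(s'^2d^2)$.*

### 4.3 The Procedure

The constants $\delta,t_0,\Theta_0,\kappa,G,\rho,t,r$ below depend only on $\eta$ and are fixed in the Appendix. Steps (1)–(4) do not use the data.

**(1) Kernel.** Compute $B$ and $\Theta$ as in Lemma 2. If $\Theta>\Theta_0$, the output will be $\hat\pi=1\{Q_B(Y)>t_0\}$, and the other steps are skipped.

**(2) Regular and large values.** Let $c_k$ be a support point minimizing $\mathbb E\min(1,|v_k-c_k|_B^2)$. If the ball $\{u:|u-c_k|_B<1/2\}$ has probability at least $1/2$, call the values of $v_k$ in it *regular*. All other values are *large*. Put $b_k=\mathbb P(v_k\text{ is large})$.

Let $a_k$ be the mean of $v_k$ given that it is regular, and let $\xi_k$ have the corresponding conditional law of $v_k-a_k$. If $b_k=1$, put $a_k=\xi_k=0$. Define $C,\ell,M$ by (2).

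**(3) Groups.** Each index with $b_k>\kappa$ forms its own group. Pack the other indices into groups in which the $b_k$ sum to between $\kappa$ and $2\kappa$, the last sum possibly being smaller. Add empty groups to make $G$ in all.

Let $\mathcal E$ be the event that no group has two large values, and condition on it. The *state* of group $i$ is either empty, or the index $k$ and value $u$ of its large effect. Put $V_i=0$ or $V_i=u-a_k$ accordingly. The states are independent. With $\mathcal A$ the set of indices having large values,

$$
S=m+\sum_{k\notin\mathcal A}\xi_k,\qquad m=\sum_ka_k+\sum_{i=1}^GV_i, \tag{5}
$$

where the $\xi_k$ can be taken independent of each other and of the states.

**(4) Cells.** Apply Lemma 3 to $m$. For a cell $\omega$, let $p_\omega$ be the unconditional probability of $\mathcal E\cap\omega$, and put

$$
\mu_\omega=\mathbb E(m\mid\omega),\qquad C_\omega=\operatorname{Cov}(m\mid\omega)+C .
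$$

Let $\zeta_i$ be $V_i-\mathbb E(V_i\mid\omega)$, with its law conditional on $\omega$.

**(5) Screening.** Let $\tau$ be the largest value of $\ell$ in $\lceil1/\delta\rceil$ null simulations. Return $\hat\pi=1$ if any of the following holds:

- $Q_B(Y)>t_0$;
- some $Q_{B'}(Y)$ or $Q_{C_\omega}(Y)$ exceeds $t$;
- $e_{\mu_\omega}(Y)+\sum_iL_{\zeta_i}(Y)>t$ for some cell;
- $\ell(Y)>\tau$.

**(6) Sampling.** Otherwise, in each cell draw the states (through the $\zeta_i$) and the $\xi_k$ independently from their marginal posteriors. Let $\Psi$ be the sum of the inner products over all unordered pairs of distinct terms in $\mu_\omega+\sum_i\zeta_i+\sum_{k\notin\mathcal A}\xi_k$. Compute

$$
W=e_{\mu_\omega}(Y)\prod_iL_{\zeta_i}(Y)\prod_{k\notin\mathcal A}L_{\xi_k}(Y)\;e^{-\Psi}. \tag{6}
$$

Let $\bar W_\omega$ be the average of $r$ independent repetitions. Return $\hat\pi=\hat\Lambda/(1+\hat\Lambda)$, where $\hat\Lambda=\sum_\omega p_\omega\bar W_\omega$.

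When no value is large there is a single cell, and step (6) is the plain sampler (3) after centering.

### 4.4 The Distance between the Hypotheses

The total variation distance $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$ is the largest possible difference between power and size. For symmetric effects it has a simple marginal expression.

**Theorem 4.** *In model (1), suppose that each $v_k$ has the same law as $-v_k$, and put $\bar M=\mathbb E_0\big|\sum_k(L_{v_k}-1)\big|$. There is an absolute constant $c>0$ such that*

$$
c\min(1,\bar M)\le \mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\min(1,4\bar M).
$$

Formulas up to absolute constants are known for two Gaussian laws (Devroye et al., 2018) and for two product laws (Avital et al., 2026). Here $\mathbb P_1$ is in general neither Gaussian nor a product.

## 5. Discussion

For independent effects with known laws, correlation creates no computational obstacle to nearly optimal testing. Either a simple statistic already gives strong evidence, or the joint likelihood ratio can be recovered from marginal fits with bounded weights. Signal cancellation costs only a bounded number of additional fits.

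The results have several limitations. First, the constant $N(\eta)$ from the proof is far too large to guide an implementation, and we report no numerical study. In particular, we do not prove polynomial cost when $\alpha$ or $\eta$ decreases with $n$. The Monte Carlo calibration does control the type I error rate for any choice of the tuning constants.

Secondly, the test uses the laws of the effects. It is neither adaptive nor minimax, and it is not a member of the gGOF family.

Thirdly, the noise is exactly Gaussian with known covariance. Estimated correlation and non-Gaussian generalized linear models are not covered.

## Appendix A: Proofs

We use four classical inequalities. Let $I,I'$ be convex sets in $\mathbb R^d$ and let $\Phi$ be the standard normal distribution function.

- The function $a\mapsto\Phi^{-1}\big(\mathbb P(\epsilon\in aI+(1-a)I')\big)$ is concave on $[0,1]$ (Ehrhard, 1983).
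- The same holds with $\log$ in place of $\Phi^{-1}$ (Prékopa, 1973).
- If $I=-I$, then $\mathbb P(\epsilon+u\in I)\le\mathbb P(\epsilon\in I)$ for all $u$ (Anderson, 1955).
- For independent uniform signs $\sigma_j$ and real $f_j$, $\mathbb E|\sum_{j\le q}\sigma_jf_j|\ge(\sum f_j^2/2)^{1/2}$ (Szarek, 1976). The right side is at least $\sum|f_j|/\sqrt{2q}$.

The first two have the following consequences. The lower-tail bound in part (ii) is of the kind studied by Paouris and Valettas (2018).

**Lemma 4.** *(i) For every convex set $I$ there are $a\in[0,1]$ and $\gamma\in\mathbb R^d$ with $|\gamma|\le1$ such that, for all $u$,*

$$
\mathbb P(\epsilon+u\in I)-\mathbb P(\epsilon\in I)\le a\gamma'u+(\gamma'u)^2 .
$$

*(ii) Let $X$ be a convex function of $\epsilon$ with $\mathbb EX=0$ and $\mathbb E|X|=1$. Then $\mathbb P(X\le-z)\le3^{-(z-2)/4}$ for $z\ge2$, and $\mathbb P(-a<X\le a)\le8a$ for $0<a\le1/4$.*

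*Proof.* (i) We may assume $0<\mathbb P(\epsilon\in I)<1$. The function $\psi(u)=\Phi^{-1}(\mathbb P(\epsilon+u\in I))$ is concave by Ehrhard's inequality and $1$-Lipschitz by the Neyman–Pearson lemma. Hence $\psi(u)\le\psi(0)+\gamma'u$ for some $|\gamma|\le1$. Apply $\Phi$ and Taylor's formula.

(ii) The distribution function $F$ of $X$ is log-concave by Prékopa's inequality. Since $\mathbb EX_+=\mathbb EX_-=1/2$, we have $F(-2)\le1/4$ and $F(2)\ge3/4$. Extrapolating $\log F$ gives the first claim.

Next, $\int_{-\infty}^{-a}F\ge1/2-a\ge1/4$. Let $h$ be a supergradient of $\log F$ at $-a$, so that $F(z)\le F(-a)e^{h(z+a)}$ for all $z$. Integrating over $z\le-a$ shows $h\le4$. Thus $F(a)-F(-a)\le F(a)(1-e^{-8a})\le8a$. ∎

### Proof of Theorem 3

It suffices to take any sequence of instances with $R$ fixed and $M\to\infty$, and to show that $\ell(\epsilon+m+\sum\xi_k)/M\to\infty$ in probability. We assume $M\ge4R$. Constants in $O(\cdot)$ may depend on $R$.

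Let $\nu$ give mass $\mathbb P(\xi_k=u)$ to each pair $(k,u)$. Then $\int u\,d\nu=0$ and $\int uu'\,d\nu=C$. For a function $h$ of $(k,u)$, put

$$
\ell_h=\int h\,(e_u-1)\,d\nu .
$$

For a set $J$ of indices, write $\ell_J=\sum_{k\in J}(L_{\xi_k}-1)$.

**Step 1: bounds for $\ell_h$.** Let $0\le h\le1$. Since $\mathbb E_0[e_u1_I]=\mathbb P(\epsilon+u\in I)$, Lemma 4(i) gives, for every convex set $I$,

$$
\mathbb E_0[\ell_h1_I]\le\Big|\int hu\,d\nu\Big|+R. \tag{7}
$$

The set $I=\{\ell_h\le0\}$ is convex. Applying (7) to $1-h$,

$$
\tfrac12\|\ell_h\|_1=\mathbb E_0[(\ell_{1-h}-\ell)1_I]\le\Big|\int hu\,d\nu\Big|+R+\tfrac12M .
$$

For $|h|\le1$, apply this to $(1+h)/2$ to obtain

$$
\|\ell_h\|_1\le3M+4R+2\Big|\int hu\,d\nu\Big|\le4M+2\Big|\int hu\,d\nu\Big|. \tag{8}
$$

Now let $h$ be arbitrary, with $L^2(\nu)$ norm $\|h\|_2>0$. Split it according to whether $|h|\le a=\|h\|_2/\sqrt M$. By (8) and the Cauchy–Schwarz inequality, the bounded part contributes at most $4aM+2\sqrt R\|h\|_2$. The rest contributes at most $2\|h\|_2^2/a$. Hence

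$$
\|\ell_h\|_1\le7\sqrt M\,\|h\|_2. \tag{9}
$$

Let $J_t$ contain each index independently with probability $t$. We can construct $q=\lfloor1/t\rfloor\ge1/(2t)$ disjoint random sets $J^1,\dots,J^q$, each distributed as $J_t$. Every $\xi_k$ is centered, so (8) gives $\|\sum_j\sigma_j\ell_{J^j}\|_1\le4M$ for all signs $\sigma_j$. Averaging over the signs gives $\sum_j\|\ell_{J^j}\|_1\le4M\sqrt{2q}$. Therefore

$$
\mathbb E\|\ell_{J_t}\|_1\le8M\sqrt t. \tag{10}
$$

**Step 2: the effect of a shift.** Let

$$
\mathcal U=\{(k,u):|u|_C^2+(u'm)^2\le M^{-1/2}\},\qquad \ell^\circ=\ell_{1_{\mathcal U}}.
$$

By Markov's inequality, $\nu(\mathcal U^c)\le(R^2+R)\sqrt M$. Thus $\|\ell-\ell^\circ\|_1=O(\sqrt M)$, and $\ell\ge\ell^\circ-O(\sqrt M)$ pointwise. For $i=1,2$ define

$$
U_i(y,z)=\int_{\mathcal U}1\{u'z>i\}\,e^{u'z}e_u(y)\,d\nu .
$$

This function is nonnegative and convex in $y$. With $h=e^{u'z}1\{u'z\le i\}-1$,

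$$
\ell^\circ(y+z)-\ell^\circ(y)-U_i(y,z)=\ell_{h1_{\mathcal U}}(y)+\int_{\mathcal U}h\,d\nu .
$$

For an absolute constant $c_0$, we have $|h|\le c_0\min(1,|u'z|)$ and $|h-u'z|\le c_0(u'z)^2$. By (9), the first term on the right has norm $O(\sqrt M|z|_C)$. Since $\int u\,d\nu=0$, the second is $O(|z|_C^2+\sqrt M)$. Consequently, for any random $z$ independent of $\epsilon$ with $\mathbb E|z|_C^2\le R+R^2$,

$$
\mathbb E\big|\ell^\circ(\epsilon+z)-\ell(\epsilon)-U_i(\epsilon,z)\big|=O(\sqrt M). \tag{11}
$$

This applies to $S_t=\sum_{k\in J_t}\xi_k$ and to $m+\sum_k\xi_k$.

**Step 3: a small fraction of the effects removes the negative part of $\ell$.** Let $S_t^{-k}$ be $S_t$ with index $k$ omitted. The vector $\epsilon+\xi_k$ has density $L_{\xi_k}$ relative to $\epsilon$. So for bounded $f$ and $t<1$,

$$
\frac d{dt}\mathbb Ef(\epsilon+S_t)=\sum_k\mathbb E\big[(L_{\xi_k}(\epsilon)-1)f(\epsilon+S_t^{-k})\big]=\frac{\mathbb E\big[\ell_{J_t^c}(\epsilon)f(\epsilon+S_t)\big]}{1-t}. \tag{12}
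$$

Fix $a>0$. Take $f=1\{\ell^\circ\le-aM\}$ and $p(t)=\mathbb Ef(\epsilon+S_t)$. By (11) and $U_i\ge0$,

$$
\mathbb E[\ell(\epsilon)f(\epsilon+S_t)]\le-aMp(t)+O(\sqrt M).
$$

Since $\ell_{J_t^c}=\ell-\ell_{J_t}$, (10) and (12) give

$$
p'(t)\le-aMp(t)+O(M^{3/4})\qquad\text{for }t\le t_*=M^{-1/2}.
$$

Hence $p(t_*)\le e^{-a\sqrt M}+O(M^{-1/4}/a)\to0$. Put $X=\ell(\epsilon)/M$. As $a$ is arbitrary, (11) yields

$$
U_2(\epsilon,S_{t_*})/M\ge X_--o_P(1). \tag{13}
$$

**Step 4: disjoint fractions add up.** Fix an integer $q$. Assign each index independently to one of the blocks $1,\dots,q$, with probability $t_*$ each, and otherwise to block $0$. Let $z_j$ be the sum of the $\xi_k$ in block $j$, and let $z=m+\sum_{j=0}^qz_j$. For $(k,u)\in\mathcal U$ and $j\ge1$, define the event

$$
F_j(u)=\Big\{|u'm|+\sum_{i\ne j}|u'z_i|\le1\Big\}.
$$

Condition on $\epsilon$, the blocks and $z_j$. Each of the $q+1$ terms has mean at most $M^{-1/4}$, so $F_j(u)$ fails with probability at most $(q+1)M^{-1/4}$. By Markov's inequality, with probability tending to one, the points satisfying $F_j(u)$ carry at least half of the integral $U_2(\epsilon,z_j)$, for every $j\ge1$.

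If $u'z_j>2$ and $F_j(u)$ holds, then $u'z\ge u'z_j-1>1$. For a given $u$ this can happen for at most one $j$. So, with probability tending to one,

$$
U_1(\epsilon,z)\ge\frac1{2e}\sum_{j=1}^qU_2(\epsilon,z_j).
$$

By (13),

$$
U_1(\epsilon,z)/M\ge\frac q{2e}X_--o_P(1). \tag{14}
$$

**Step 5: from negative $X$ to all $X$.** Fix $x'>0$ and let $I=\{y:U_1(y,z)\le x'M\}$. This random set is convex and independent of $\epsilon$.

Since (14) holds for every $q$, we have $X_-1\{\epsilon\in I\}\to0$ in probability. The tail bound in Lemma 4(ii) gives convergence in mean. On the other hand, (7) with $h=1$, applied given $z$, shows $\mathbb E[X1\{\epsilon\in I\}]\le R/M$. Hence $\mathbb E[|X|1\{\epsilon\in I\}]\to0$. By Lemma 4(ii), for every $a\in(0,1/4]$,

$$
\mathbb P(\epsilon\in I)\le8a+\mathbb E[|X|1\{\epsilon\in I\}]/a=8a+o(1).
$$

Thus $U_1(\epsilon,z)/M\to\infty$ in probability. The theorem follows from (11), $\mathbb E|X|=1$ and $\ell\ge\ell^\circ-O(\sqrt M)$. ∎

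### Proof of Lemma 1

List the nonzero atoms $w_i$, with masses $p_i$. Starting from $B_0=0$, put

$$
B_i=B_{i-1}+q_iw_iw_i',\qquad q_i=\min\Big\{p_i,\ \frac{(1-|w_i|^2_{B_{i-1}})_+}{|w_i|^4}\Big\}.
$$

Let $B$ be the last matrix. If $q_i<p_i$, then $|w_i|_B\ge|w_i|_{B_i}\ge1$, which proves the first claim. If $q_i>0$, then $|w_i|_{B_i}\le1$, and

$$
\|B_i\|^2-\|B_{i-1}\|^2\le2q_i|w_i|_{B_i}^2\le2p_i\min(1,|w_i|_B^2).
$$

Summing over $i$ proves the second. ∎

### Proof of Lemma 2

We use the characteristic function method of Esseen (1968). Assume $\Theta\ge1$ and put $h^2=2t\sqrt{2\Theta}$, so that $h^2\ge\max(1,2t\|B\|)$. Let $g\sim N(0,B/h^2)$ and $F(g)=\int(1-\cos g'w)\,d\lambda$. Any complex number $\varphi$ satisfies $|\varphi|\le\exp\{-(1-|\varphi|^2)/2\}$. Applying this to the characteristic function of each $v_k$,

$$
\mathbb P(|S|_B\le h)\le\sqrt e\;\mathbb Ee^{-|S|_B^2/(2h^2)}=\sqrt e\;\mathbb Ee^{ig'S}\le\sqrt e\;\mathbb Ee^{-F(g)/2}.
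$$

Give $w$ the weight $\chi(w)=\min(1,|w|_B^2/h^2)$. The total weight satisfies $\int\chi\,d\lambda\ge\Theta/h^2$.

The density of $N(0,\sigma^2)$ modulo $2\pi$ is $O(1/\min(1,\sigma))$. Hence $\mathbb P(1-\cos g'w<a\chi(w))\le c_0\sqrt a$ for all $a>0$, with $c_0$ absolute. By Markov's inequality, the atoms at which this event occurs carry at most half of the total weight, except with probability $2c_0\sqrt a$. Therefore

$$
\mathbb P(|S|_B\le h)\le\sqrt e\,\big(2c_0\sqrt a+e^{-a\Theta/(4h^2)}\big).
$$

Since $\Theta/h^2=\sqrt{\Theta/8}/t$, it suffices to take $a$ small and then $\Theta_0$ large. ∎

### Proof of Lemma 3

By scaling, assume $\rho=1$. Put $\theta=\delta/(3G)$ and $h=18G$. We build a tree of product sets whose root is the whole support. At each node, probabilities are conditional on that node, so the $V_i$ remain independent.

At a node, let $w_i=V_i-\tilde V_i$. Apply Lemma 1 to the sum of the laws of $w_i/(2h(2G)^{1/4})$, and divide the resulting matrix by $\sqrt{2G}$. The total mass is $G$, so this gives $B'$ with

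$$
\|B'\|\le1,\qquad \Big\|\sum_i\mathbb E\big[w_iw_i'\,1\{|w_i|_{B'}<2h\}\big]\Big\|\le8Gh^2. \tag{15}
$$

All balls below are open balls for $|\cdot|_{B'}$. There are two cases.

*Case 1: every $V_i$ gives probability at least $1-\theta$ to a ball of radius $h$ centered at a support point.* The part of the node in the product of these balls becomes a cell, and the node is a leaf. At most a fraction $G\theta$ of the node is lost. The $i$th term in (15) dominates $2(1-\theta)^2$ times the covariance of $V_i$ in its ball. So the covariance of $m$ in the cell has norm at most $9Gh^2$.

*Case 2: this fails for some $V_i$.* That $V_i$ gives probability less than $1-\theta$ to every ball of radius $h/2$. By independence,

$$
\mathbb P(|m|_{B'}<h/2)\le1-\theta. \tag{16}
$$

Record $B'$. For each $i$, repeatedly look for a ball of radius $2$, centered at a support point, whose not yet removed part has probability above $\theta^2$, and remove that part. This gives at most $\theta^{-2}$ pieces, each of diameter less than $4$.

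The leftover part has probability at most $\theta^2$ in every ball of radius $1$. By independence, the event that some $V_i$ is leftover and $|m|_{B'}<1$ has probability at most $G\theta^2$. We count this event as lost.

On each product of pieces, evaluate $|m|_{B'}$ at one point. If the value is at least $4G+1$, then $|m|_{B'}\ge1$ on the whole product, as required. Otherwise $|m|_{B'}<8G+1\le h/2$ on the whole product, which becomes a child node. By (16), the children have total probability at most $1-\theta$.

Stop at a depth $j$ with $(1-\theta)^j\le\delta/3$, and count the nodes at that depth as lost. The total loss is at most

$$
G\theta+G\theta^2\sum_{i\ge0}(1-\theta)^i+\delta/3=\delta .
$$

There are at most $(j+1)\theta^{-2Gj}$ nodes, and each costs $O_{G,\delta}(s'^2d^2)$. ∎

### Proof of Theorem 1

**Constants.** Choose, in this order,

$$
\delta=\frac\eta{14},\quad t_0=\frac{10}\delta,\quad\Theta_0=\Theta_0(t_0,\delta),\quad\kappa=\frac\delta{8\Theta_0},\quad G=\Big\lceil\frac{8\Theta_0}\kappa\Big\rceil+1,\quad N_1=N_1(G,\delta),
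$$

$$
t=\frac{N_1(G+10)}\delta,\quad R_0=2\sqrt{2\Theta_0},\quad\rho=\sqrt{2t}+\sqrt{R_0/\delta},\quad R_1=N_1\rho^2+R_0,
$$

$$
R_2=\sqrt{2tR_1}+\frac{R_1}{\sqrt\delta},\quad R=\frac{R_1^2+R_2^2}\delta,\quad M_1=\max\{4G,\ 2M_0(R,4/\delta^2,\delta)\},
$$

$$
w_*=t^{G+1}\exp\big(M_1/\delta^2+G+\sqrt R\big),\qquad r=\lceil w_*^2/\delta^2\rceil .
$$

They depend only on $\eta$. The cost bound follows from Lemmas 1 and 3. In step (6), $2\Psi$ is the squared norm of the sum minus the sum of the squared norms of its terms, so it costs $O((K+G)d)$.

Let $\mathcal D$ be the event that screening returns $\hat\pi=1$. On $\mathcal D$ we have $|\hat\pi-\pi|(1+\Lambda)=1$. Off $\mathcal D$ we have $|\hat\pi-\pi|(1+\Lambda)\le|\hat\Lambda-\Lambda|$. Hence

$$
\mathbb E_0|\hat\pi-\pi|+\mathbb E_1|\hat\pi-\pi|\le\mathbb P_0(\mathcal D)+\mathbb E_0\big[|\hat\Lambda-\Lambda|1_{\mathcal D^c}\big]. \tag{17}
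$$

If $\Theta>\Theta_0$, this holds with $\mathcal D=\{Q_B(Y)>t_0\}$ and $\hat\Lambda=0$. The right side is then $\mathbb P_0(\mathcal D)+\mathbb P_1(\mathcal D^c)\le3\delta$, by Lemma 2 and (4). From now on, assume $\Theta\le\Theta_0$.

**The decomposition.** By the choice of $c_k$,

$$
b_k\le2\,\mathbb P(|v_k-c_k|_B\ge1/2)\le8\,\mathbb E\min(1,|v_k-\tilde v_k|_B^2).
$$

So $\sum b_k\le8\Theta_0$. It follows that $G$ groups suffice and that $\mathbb P(\mathcal E^c)\le\kappa\sum b_k\le\delta$.

Any two regular values of $v_k$ are at distance less than $1$ in $|\cdot|_B$. Lemma 1 gives $B\succeq\sum_k2(1-b_k)^2\operatorname{Cov}(\xi_k)$. Therefore

$$
C\preceq2B,\qquad\|C\|\le R_0,\qquad\|C_\omega\|\le R_1. \tag{18}
$$

**Screening under $H_0$.** The first screen has probability at most $\delta$, by (4). Each marginal Bayes factor has null mean one, so the second and third together have probability at most $4N_1/t^2+N_1(G+1)/t\le\delta$. The last has probability at most $\delta$, by exchangeability. Thus $\mathbb P_0(\mathcal D)\le3\delta$. Also $\mathbb E\tau_+\le M/\delta$, so

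$$
\mathbb P(\tau>M/\delta^2)\le\delta. \tag{19}
$$

**Screening or bounded weights under $H_1$.** Let $\mathcal B$ be the event that $\mathcal E$ holds, the true states lie in a cell, and (6), evaluated at $Y$ and the true effects, is at most $w_*$. We claim that

$$
\mathbb P_1(\mathcal D^c\cap\mathcal B^c)\le5\delta. \tag{20}
$$

Outside an event of probability $2\delta$, $\mathcal E$ holds and one of the four disjoint cases below occurs. It suffices to bound the conditional probability of $\mathcal D^c\cap\mathcal B^c$ by $3\delta$ in each.

*Case (i): the states lie in no cell, and $|m|_{B'}\ge\rho$ for some $B'$.* Given the states, $\mathbb E|S-m|_{B'}^2\le\operatorname{tr}(B'C)\le R_0$. So $|S|_{B'}^2\ge2t$ with probability at least $1-\delta$. By (4), $\mathcal D$ fails with probability at most $2\delta$.

*Case (ii): the states lie in a cell with $|\mu_\omega|_{C_\omega}\ge R_2$.* Given the cell, $S$ has mean $\mu_\omega$ and covariance at most $C_\omega$. Thus $\mathbb E|S-\mu_\omega|_{C_\omega}^2\le R_1^2$, and $|S|_{C_\omega}^2\ge2tR_1$ with probability at least $1-\delta$. By (4), $\mathcal D$ again fails with probability at most $2\delta$.

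In the remaining cases the states lie in a cell with $|\mu_\omega|_{C_\omega}<R_2$. Write

$$
\Psi=\mu_\omega'\sum_i\zeta_i+\sum_{i<j}\zeta_i'\zeta_j+m'\sum_{k\notin\mathcal A}\xi_k+\sum_{k<l;\ k,l\notin\mathcal A}\xi_k'\xi_l .
$$

Given the cell, these four terms are orthogonal. With $C_m=\operatorname{Cov}(m\mid\omega)$, their second moments are at most

$$
|\mu_\omega|^2_{C_m},\qquad\tfrac12\|C_m\|^2,\qquad\mathbb E(|m|_C^2\mid\omega)=|\mu_\omega|_C^2+\operatorname{tr}(CC_m),\qquad\tfrac12\|C\|^2 .
$$

These bounds sum to $|\mu_\omega|_{C_\omega}^2+\|C_\omega\|^2/2\le\delta R$. Hence

$$
\mathbb P(|m|_C^2>R\mid\omega)\le\delta,\qquad\mathbb P(|\Psi|>\sqrt R\mid\omega)\le\delta. \tag{21}
$$

*Case (iii): $|\mu_\omega|_{C_\omega}<R_2$ and $M\ge M_1$.* Condition on states with $|m|_C^2\le R$. Since $|\mathcal A|\le G$, we have $\|\ell_{\mathcal A^c}\|_1\ge M-2G\ge M/2$ and $\ell\ge\ell_{\mathcal A^c}-G$. Apply Theorem 3 to the $\xi_k$ with $k\notin\mathcal A$, using (5) and (18). With probability at least $1-\delta$,

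$$
\ell(Y)>2M/\delta^2-G\ge M/\delta^2 .
$$

By (19) and (21), $\mathcal D$ fails with probability at most $3\delta$.

*Case (iv): $|\mu_\omega|_{C_\omega}<R_2$ and $M<M_1$.* Off $\mathcal D$, the first $G+1$ factors in (6) are each at most $t$, and

$$
\prod_{k\notin\mathcal A}L_{\xi_k}(Y)\le e^{\ell_{\mathcal A^c}(Y)}\le e^{\tau+G}.
$$

By (19) and (21), $\mathcal D^c\cap\{W>w_*\}$ has probability at most $2\delta$. This proves (20).

**The sampling error.** We use the truncation argument of Chatterjee and Diaconis (2018). Let $\hat\Lambda_*$ be $\hat\Lambda$ with all weights above $w_*$ replaced by zero. The weight (6) equals $e_S(y)$ times the ratio of the prior probability in the cell to the sampling probability. Therefore

$$
\Lambda_*(y):=\mathbb E(\hat\Lambda_*\mid Y=y)=\mathbb E[e_S(y)1_{\mathcal B}],
$$

where the last expectation is over the effects, with $y$ fixed. In the same way, $\Lambda_*\le\mathbb E(\hat\Lambda\mid Y)\le\Lambda$.

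The conditional standard deviation of $\hat\Lambda_*$ is at most $w_*/\sqrt r\le\delta$. So

$$
\mathbb E\big(|\hat\Lambda-\Lambda|\,\big|\,Y\big)\le\delta+2(\Lambda-\Lambda_*).
$$

The draws are independent of $\tau$, and a change of measure gives

$$
\mathbb E_0[(\Lambda-\Lambda_*)1_{\mathcal D^c}]=\mathbb P_1(\mathcal D^c\cap\mathcal B^c)\le5\delta .
$$

The right side of (17) is thus at most $3\delta+\delta+10\delta=\eta$. ∎

### Proof of Theorem 2

Run the algorithm of Theorem 1 with accuracy $\eta'=\alpha\eta/12$, independently on the data and on $q$ null simulations. Break ties with independent uniform variables. Reject if the observed $\hat\pi$ is among the $j=\lfloor\alpha(q+1)\rfloor$ largest values. By exchangeability, the type I error rate is at most $\alpha$.

Given the simulations, this is a test $\phi$ with a threshold $c$, such that $\hat\pi\ge c$ when $\phi=1$ and $\hat\pi\le c$ when $\phi=0$. Its conditional size $\alpha'$ has the Beta$(j,q+1-j)$ law. Choose $q=q(\alpha,\eta)$ so that $\alpha'\ge(1-\eta/3)\alpha$ with probability at least $1-\eta/3$, and work on this event.

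Let $\phi^*$ be a most powerful test of size $\alpha'$, and put $\bar{\mathbb P}=\mathbb P_0+\mathbb P_1$. We have $(\pi-c)\,d\bar{\mathbb P}=(1-c)\,d\mathbb P_1-c\,d\mathbb P_0$ and $(\phi^*-\phi)(\hat\pi-c)\le0$. Hence

$$
(1-c)\big(\Pi(\alpha')-\mathbb E_1\phi\big)=\int(\phi^*-\phi)(\pi-c)\,d\bar{\mathbb P}\le\eta' .
$$

Also $\alpha'=\int\phi(1-\pi)\,d\bar{\mathbb P}\le2(1-c)+\eta'$, so $1-c\ge\alpha/4$. Thus $\mathbb E_1\phi\ge\Pi(\alpha')-\eta/3$.

Randomizing a level-$\alpha$ test shows that $\Pi(\alpha')\ge(1-\eta/3)\Pi(\alpha)$. The three losses sum to at most $\eta$. ∎

### Proof of Theorem 4

**Upper bound.** Here write $\ell_J=\sum_{k\in J}(L_{v_k}-1)$, and let $\ell$ be the sum over all $k$. The set $I=\{\ell_J\le0\}$ is convex and symmetric, so Anderson's inequality gives $\mathbb E_0[\ell_{J^c}1_I]\le0$. Hence

$$
\|\ell_J\|_1=2\,\mathbb E_0[(\ell_{J^c}-\ell)1_I]\le\bar M .
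$$

Signed sums over disjoint sets thus have norm at most $2\bar M$, and the argument for (10) gives $\mathbb E\|\ell_{J_t^c}\|_1\le4\bar M\sqrt{1-t}$. For $0\le f\le1$, the derivative (12), with $v_k$ in place of $\xi_k$, is therefore at most $2\bar M/\sqrt{1-t}$ in absolute value. Integrating over $[0,1]$ gives $\mathrm{TV}\le4\bar M$.

**Lower bound.** We first show that $\mathrm{TV}\ge1/2$ once $\bar M$ is at least an absolute constant $M_*$. Take $\delta=1/10$, define $t_0,\Theta_0,R_0$ from $\delta$ as before, and take $B,\Theta$ from Lemma 2. If $\Theta>\Theta_0$, the test $Q_B>t_0$ suffices. So assume $\Theta\le\Theta_0$.

We have $|v_k|_B\le\max(|v_k-\tilde v_k|_B,|v_k+\tilde v_k|_B)$, so symmetry gives $\sum_k\mathbb E\min(1,|v_k|_B^2)\le2\Theta_0$. Carry out step (2) with $c_k=0$, and let $\ell,M,C$ now refer to the resulting $\xi_k$. Then $a_k=0$, $\sum b_k\le16\Theta_0$ and $C\preceq2B$. Also $\|L_{v_k}-L_{\xi_k}\|_1\le2b_k$, so $M\ge\bar M-32\Theta_0$.

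Condition on the set $\mathcal A$ of large effects and on their sum $m$. With probability at least $1-\delta$, $|\mathcal A|\le16\Theta_0/\delta$. On this event there are two cases.

- If $|m|_B\ge\sqrt{2t_0R_0}+R_0/\sqrt\delta$, then $Q_B(Y)>t_0$ with probability at least $1-2\delta$. This follows from $\mathbb E|S-m|_B^2\le R_0^2$ and (4).
- Otherwise $|m|_C^2$ and $\|C\|$ are bounded by absolute constants. As in Case (iii), Theorem 3 gives $\ell(Y)>M/\delta$ with probability at least $1-\delta$, provided $M_*$ is large enough.

The test that rejects when $Q_B>t_0$ or $\ell>M/\delta$ thus has size at most $2\delta$ and power at least $1-3\delta$. So $\mathrm{TV}\ge1/2$.

For general $\bar M>0$, take $j=\lceil M_*/\bar M\rceil$ independent copies of the whole family $(v_k)$. This multiplies $\bar M$ by $j$. It multiplies the total variation distance by at most $j$, by the triangle inequality and because convolution does not increase that distance. Therefore

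$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge\frac1{2j}\ge\frac{\min(1,\bar M)}{2(M_*+1)}. \qquad ∎
$$
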